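# One Source Task and $O(\log d)$ Target Examples: A Trichotomy for Representation Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A source task can often be solved by many different features, only some of which transfer. Liu, HaoChen, Wei and Ma constructed one such source and showed that logarithmically many target examples identify the right feature. We prove that this rate holds for every nondegenerate subgaussian source, and we determine exactly which architectures achieve it.

Consider networks on $\mathbb R^d$ that share a first layer of fixed width. At fixed accuracy, the worst-case target sample complexity is $O(1)$ if the source head is injective, $\Theta(d)$ if it is constant on some line, and $\Theta(\log d)$ in every other case. The upper bounds use $O(d)$ source examples. They require no task diversity, no independence between input coordinates, and no overlap between the domains.

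The main step shows that, unless the head is constant on a line, a source has only polynomially many essentially different solutions. We derive this from a new central limit theorem: every finite family of features has a polynomially dense subfamily whose responses to any subgaussian input are nearly Gaussian.

## 1 Introduction

In transfer learning, a large source dataset narrows down the representation so that a small target dataset can finish the job. Most theory explains this through *task diversity*, a condition ensuring that every representation that does well on the source also does well on the target [Tripuraneni et al., 2020; Du et al., 2021].

Liu et al. [2020] showed how a single source can violate this condition. The source may be solvable both by transferable features and by source-specific ones, and its loss cannot tell them apart. Their algorithm, MeRLin, lets held-out target data make the choice. They analyzed a quadratic network on one distribution, in which each of $k\le d$ coordinates determines the label, and proved that $O(\log k)$ target examples suffice.

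That rate comes from the construction, which has exactly $k$ candidate features. For a general source, nothing obvious limits the number of candidates. The parameter space holds $e^{\Theta(d)}$ well-separated features, and dependence among the input coordinates can make unrelated features compute the same labels. We therefore ask two questions. How many different features can solve one source task? How many target examples are needed to choose among them?

Both answers depend only on the level sets of the source head, by which we mean everything above the shared first-layer weights.

- **The head is injective.** There are $O(1)$ solutions, and $O(1)$ target examples suffice. For linear heads this is the classical diverse regime.
- **The head is not injective, but no level set contains a line.** There are at most $d^{O(1)}$ solutions, and the target sample complexity is $\Theta(\log d)$. Examples are quadratic and ReLU networks with positive output weights, and generic two-layer tanh networks of width at least two.
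- **Some level set contains a line.** There can be $e^{\Omega(d)}$ solutions. In the worst case $\Theta(d)$ target examples are needed, as many as with no source.

The middle case is the substance of the paper. To our knowledge, no bound better than the target-only $O(d)$ was known for general subgaussian sources, even for one quadratic neuron.

The proof reverses the usual roles of data and parameters. Suppose there were superpolynomially many solutions. We fix an input and draw a solution at random from a suitable subfamily. We show that its first-layer output is nearly Gaussian, so it spreads along at least a line. All solutions predict the same label, so the head must be constant on that line.

Our contributions are (1) the trichotomy, with matching lower bounds against all learners; (2) a polynomial bound on the number of solutions of a source task; and (3) the central limit theorem behind both. For quadratic networks we also give a bound with explicit constants that holds at every width.

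## 2 Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ for the Frobenius, operator and trace norms. The letter $\gamma$ denotes a standard Gaussian vector independent of everything else, and $c$ denotes positive absolute constants. A set is *$\epsilon$-separated* if distinct elements are at distance at least $\epsilon$. Throughout, $d\ge2$, while $r,q\ge1$ and $K\ge 1$ are fixed.

**Models.** A feature is a matrix in $\Phi=\{\phi\in\mathbb R^{d\times r}:\|\phi\|_F\le1\}$. A source predictor is $g(\phi^\top x)$, where the unknown head $g$ belongs to a known class $\mathcal G$ of continuous maps $\mathbb R^r\to\mathbb R^q$. We assume that $\mathcal G$ is nonempty and compact under locally uniform convergence. Any fixed architecture with continuous activations and a compact parameter set qualifies, whatever its depth.

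A head is **line-free** if it is not constant on any line $\{p+tu:t\in\mathbb R\}$ with $u\ne0$. The target heads form the class $\mathcal H$ of all $K$-Lipschitz maps $\mathbb R^r\to[-1,1]$.

**Source distribution.** A random vector $x$ is *$K$-subgaussian* if $\mathbb E\exp(\langle v,x\rangle^2/K^2)\le2$ for all unit vectors $v$. We require of $(x,y)\sim\mathcal D_s$ that $\mathbb E|y|^4\le K^4$ and
$$x\text{ is $K$-subgaussian},\qquad \mathbb E\,xx^\top\succeq K^{-2}I.\tag{1}$$
Some covariance lower bound is needed, since a source says nothing about directions in which its inputs vanish. With $f_s(x)=\mathbb E[y\mid x]$, the features that solve the source up to error $\beta$ are
$$\mathcal S_\beta=\big\{\phi\in\Phi:\ \|g(\phi^\top x)-f_s(x)\|_{L^2(\mathcal D_s)}\le\beta\text{ for some }g\in\mathcal G\big\}.$$

**Target distribution.** We require of $(x,y)\sim\mathcal D_t$ only that $\mathbb E\,xx^\top\preceq K^2I$ and $y\in[-1,1]$. Let $L_t(f)=\mathbb E_{\mathcal D_t}(f(x)-y)^2$. The benchmark is the *most transferable* source solution:
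$$\mathrm{OPT}_\beta=\inf_{\phi\in\mathcal S_\beta,\ h\in\mathcal H}L_t\big(h(\phi^\top\cdot)\big).$$
If both regression functions are realized with a common feature, then $\mathrm{OPT}_0$ is the target Bayes risk.

**Target sample complexity.** Let $n^*(d)$ be the least $n$ for which some learner, given $\mathcal D_s$ itself and $n$ i.i.d. target examples, achieves $L_t\le\mathrm{OPT}_0+\epsilon$ with probability at least $2/3$. This must hold for every pair $(\mathcal D_s,\mathcal D_t)$ as above with $\mathcal S_0\ne\emptyset$.

## 3 How Many Solutions Can a Source Have? Analysis on Three Examples

**Redundant coordinates.** The source of Liu et al. [2020] satisfies (1) with $K=2$ and has $y=x_1^2=\dots=x_k^2$. For the head $g(t)=t^2$, each of $e_1,\dots,e_k$ is a solution.

**Solutions can multiply.** Split $d=\ell b$ coordinates into $\ell$ blocks of size $b$. Let $x$ have independent uniform $\pm\sqrt\ell$ entries on one uniformly random block, and zeros elsewhere. Then (1) holds with $K=2\sqrt\ell$. Choose a coordinate $j_a$ in each block $a$, and put $\phi=\ell^{-1/2}\sum_a e_{j_a}$. All these features compute the same value $\langle\phi,x\rangle^2=1$. A greedy code of Hamming distance $\ell/2$ contains at least $(b/4)^{\ell/2}$ of them and is $1$-separated. So the number of solutions can exceed any fixed power of $d$, once the constant $K$ is large enough.

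**Subexponential tails are not enough.** Let $u\sim N(0,I_m)$ and $x=(u,\,uu^\top-I)$, where the second component lies in the space of symmetric matrices. Then $d=m(m+3)/2$ and $I\preceq\mathbb E\,xx^\top\preceq2I$. All unit marginals are subexponential with an absolute constant.

For a unit vector $a$, let $\phi_a$ have columns $(a,0)/\sqrt2$ and $(0,aa^\top)/\sqrt2$. The head $g(z)=\sqrt2z_2-2z_1^2$ is line-free, yet $g(\phi_a^\top x)=-1$ for every $a$. This gives $e^{\Omega(\sqrt d)}$ separated solutions.

A polynomial bound with an exponent depending on $K$ is thus the best one can hope for, and its proof must use subgaussianity in an essential way.

## 4 List-MeRLin: Validation over a Pre-trained List

The algorithm retains one representative of every way to solve the source, and lets the target choose. It uses constants $\beta,\epsilon',T$ and finite nets $\Phi_0\subset\Phi$, $\mathcal G_0\subset\mathcal G$, $\mathcal H_0\subset\mathcal H$, specified in Section A.1. We write $[\cdot]$ for projection onto the ball of radius $T$ in $\mathbb R^q$.

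> **Algorithm 1 (List-MeRLin).** Input: $n_s$ source examples and $n_t$ target examples.
>
> 1. For each $\phi\in\Phi_0$, compute the source loss $\hat\ell(\phi)=\min_{g\in\mathcal G_0}\frac1{n_s}\sum_j\big|[g(\phi^\top x_j)]-[y_j]\big|^2$.
> 2. Keep every $\phi$ with $\hat\ell(\phi)\le\min\hat\ell+18\beta^2$. Let $\Lambda$ be a maximal $\epsilon'$-separated set of kept features.
> 3. Split the target data in half. For each $\phi\in\Lambda$, fit $\hat h_\phi\in\mathcal H_0$ by least squares on the first half.
> 4. Return the predictor $\hat h_\phi(\phi^\top\cdot)$ with the least loss on the second half.

**Comparison to MeRLin.** Steps 3 and 4 are the inner and outer problems of MeRLin, with the outer problem restricted to a finite list. The list does not depend on the target, so one round of pre-training serves all targets. It is standard that choosing from $\Lambda$ costs $O(\log|\Lambda|)$ examples. The difficulty is to bound $|\Lambda|$.

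## 5 Theoretical Analysis with Arbitrary Subgaussian Sources

**Theorem 1 (Trichotomy).** *For every $\mathcal G$ there are $K_0,\epsilon_0>0$ such that, for fixed $K\ge K_0$ and $0<\epsilon\le\epsilon_0$, as $d\to\infty$,*
$$n^*(d)=\begin{cases}O(1)&\text{if every head in $\mathcal G$ is injective,}\\ \Theta(\log d)&\text{if every head is line-free and some head is not injective,}\\ \Theta(d)&\text{if some head is constant on a line.}\end{cases}$$

*The upper bounds hold for all $K$ and $\epsilon$, and with finite source data. Let $D$ be $1$, $\log d$ or $d$ in the three cases. There are $\beta,C>0$, depending only on $(\mathcal G,K,\epsilon)$, such that if $\mathcal S_\beta\neq\emptyset$ and*
$$n_s\ge C\big(d+\log\tfrac1\zeta\big),\qquad n_t\ge C\big(D+\log\tfrac1\zeta\big),$$
*then Algorithm 1 achieves $L_t\le\mathrm{OPT}_\beta+\epsilon$ with probability at least $1-\zeta$.*

The transferable feature need not be the best or the smallest solution of the source. It only has to be a near-solution. In the example of Liu et al., by comparison, all $k$ candidates tie exactly in both loss and norm.

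The upper bounds follow from a count of solutions. The count also extends to heads that are not line-free, under two further conditions.

- We call $x$ **spread** if $\Pr[x^\top\Sigma x<K^{-2}]\le K\|\Sigma\|_F$ for every $\Sigma\succeq0$ of trace one. By Chebyshev's inequality, this holds for large $K$ for any mixture of centered product distributions whose variances are uniformly bounded below and whose fourth moments are uniformly bounded above.
- We call $(g,\phi)$ **$\kappa$-sensitive** if $\mathbb E\min\{1,|g(\phi^\top x+tu)-g(\phi^\top x)|\}\ge\kappa$ for all unit $u\in\mathbb R^r$, where $t\sim N(0,1)$ is independent of $x$. This says that the predictor uses all $r$ feature directions.

**Theorem 2 (A source has few solutions).** *For all $\mathcal G,K$ and $\epsilon,\kappa>0$ there are $\eta,C>0$ such that the following holds in every dimension. Let $x$ satisfy (1) and let $f:\mathbb R^d\to\mathbb R^q$ be measurable. Let $S\subset\Phi$ be $\epsilon$-separated, and suppose that each $\phi\in S$ has a head $g_\phi\in\mathcal G$ with*
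$$\mathbb E\min\{1,|g_\phi(\phi^\top x)-f(x)|\}\le\eta.\tag2$$

*(a) If every head in $\mathcal G$ is injective, then $|S|\le C$.*

*(b) If every head in $\mathcal G$ is line-free, then $|S|\le d^C$.*

*(c) For arbitrary $\mathcal G$, if $x$ is spread and every $(g_\phi,\phi)$ is $\kappa$-sensitive, then $|S|\le d^C$.*

Parts (b) and (c) rest on the next result, which involves neither labels nor heads.

**Theorem 3 (Gaussian subfamilies).** *For all $K$ and $\epsilon>0$ there is $C=C(K,\epsilon)$ with the following property. Every finite nonempty subset $S$ of the unit ball of $\mathbb R^d$ has a subset $S'$ with $|S'|\ge d^{-C}|S|$ such that, if $u$ is uniform on $S'$ with mean $m$ and covariance $\Sigma$, then $\|\Sigma\|_{\rm op}\le\epsilon$ and*
$$\mathbb E_x\Big|\mathbb E_u\,e^{i\langle u-m,x\rangle}-e^{-x^\top\Sigma x/2}\Big|\le\epsilon$$
*for every $K$-subgaussian $x$ independent of $u$.*

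The distribution of $x$ may be chosen adversarially after seeing $S'$. A subgaussian law can live on a set of Gaussian measure $e^{-\Omega(d)}$, so results about typical directions do not give this statement.

The proof first passes to a subfamily on which all bounded linear and quadratic forms concentrate. On that subfamily, the error terms of the martingale central limit theorem can be approximately computed from a very noisy copy of $x$. Such a copy carries little information about $x$, and subgaussianity then forces these terms to be small.

The constants in Theorems 1 and 2 come from compactness and depend on the width $r$. For quadratic networks, one more logarithm buys explicit constants at every width.

**Theorem 4 (Quadratic networks of any width).** *Let $x$ satisfy (1), let $f\ge0$ be integrable, and put $W=\{w\in\mathbb R^d:\langle w,x\rangle^2\le f(x)\text{ almost surely}\}$. Then*
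$$\mathbb E\sup_{w\in W}\langle w,\gamma\rangle\le cK^3\sqrt{\mathbb Ef}\,\log d.$$
*Hence every $\epsilon$-separated $S\subset W$ has $\log|S|\le cK^6\epsilon^{-2}\,\mathbb Ef\,\log^2d$.*

If $f(x)=\sum_j\theta_j\langle\phi_j,x\rangle^2$ almost surely with all $\theta_j\ge0$, then every $\sqrt{\theta_j}\,\phi_j$ lies in $W$. So $W$ contains all neurons of all such networks that solve the source, however wide they are. All proofs are in Appendix A.

## 6 Consequences for Standard Architectures

**Linear heads.** The map $z\mapsto\Theta z$ is line-free exactly when it is injective, which is the usual rank condition for task diversity. The logarithmic case therefore cannot be seen with linear heads.

**Single neurons.** When $r=1$, every nonconstant continuous link is line-free. So $O(\log d)$ target examples always suffice.

**Two-layer networks.** Let $g(z)=\sum_{j\le r}\theta_j\sigma(z_j+b_j)$.

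- For quadratic or ReLU $\sigma$ with all $\theta_j>0$, the head is unbounded on every line, so it is line-free.
- For $\sigma=\tanh$, the limits at the two ends of a line with direction $u$ differ by $2\sum_j\theta_j\operatorname{sign}(u_j)$. The head is thus line-free whenever no nonempty signed subset sum of the $\theta_j$ vanishes, which holds for almost every $\theta$.
- For ReLU with output weights of both signs, two neurons cancel along a line, so the worst case is $\Theta(d)$. On a known spread source, however, one can take $\Lambda$ to be a maximal $\epsilon'$-separated set of sensitive solutions. By Theorem 2(c), steps 3 and 4 then compete with the best sensitive solution using $O(\log d)$ examples.

**Halfspaces.** Let $x$ satisfy (1), with arbitrary labels $y\in\{\pm1\}$. Apply Theorem 2(b) to the vector $yx$, with $g(t)=\min\{t,0\}$ and $f=0$. It follows that the unit vectors with classification error at most $\eta$ are covered by $d^C$ balls of radius $\epsilon$. No margin or density assumption is involved.

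## 7 Additional Related Work

Diversity-based guarantees have been extended to nonlinear heads and to differing input distributions [Xu and Tewari, 2021; Zhang et al., 2024]. Xu and Tewari observe that their transfer constant is infinite once some source-optimal representation is not target-optimal. Shimizu [2026] gives further necessary conditions for diversity. Our logarithmic regime includes sources for which that constant is infinite.

Using target data to choose among good source models is an established idea [Hanneke and Kpotufe, 2019; Lee et al., 2023]. Recent analyses obtain a small candidate set from causal or structural models of the shift [Ha and Chen, 2025; Kostin et al., 2026], or from monotonicity across benchmarks [Wegel et al., 2026]. Theorem 2 shows that the set of *all* source solutions is already small.

Gaussian behavior of typical projections goes back to Sudakov [1978] and Diaconis and Freedman [1984]. Theorem 3 replaces their uniformly random direction by an arbitrary subgaussian one. Its proof borrows several ideas:

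- Lemma 1 uses the matrix multiplicative weights potential, as in online learning of quantum states [Aaronson et al., 2018]. It is close in spirit to the reweighting arguments of Barak et al. [2017].
- Lemma 2 is a quadratic form of the information bound of Russo and Zou [2016].
- In Lemma 3, the use of Gaussian noise to reduce complexity is inspired by Latała [2006]. The two-copy variance computation is in the style of Hall and Li [1993].

Theorem 4 combines classical results of Pisier and Talagrand. Related duality arguments for subgaussian systems appear in Bourgain and Lewko [2017].

## 8 Conclusion

A single source task need not identify the transferable feature. With a line-free head and nondegenerate subgaussian inputs, it still leaves only polynomially many candidates. The logarithmic rate that Liu et al. found in one example is therefore the worst-case rate over all such sources.

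Our results are statistical. Algorithm 1 searches an exponentially large net, and we make no claim about gradient-based training. It remains open to find the best dependence on width and accuracy, and to treat sources that the model cannot approximately fit.

## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
- J. Bourgain, M. Lewko. Sidonicity and variants of Kaczmarz's problem. *Ann. Inst. Fourier*, 2017.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- W. Ha, Y. Chen. When few labeled target data suffice: a theory of semi-supervised domain adaptation via fine-tuning from multiple adaptive starts. arXiv:2507.14661, 2025.
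- P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.
- S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
- Y. Lee, H. Yao, C. Finn. Diversify and disambiguate: out-of-distribution robustness via disagreement. *ICLR*, 2023.
- H. Liu, J. Z. HaoChen, C. Wei, T. Ma. Meta-learning transferable representations with a single target domain. arXiv:2011.01418, 2020.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
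- Y. Shimizu. Econometrics with pre-trained embeddings for unstructured data. arXiv:2607.17378, 2026.
- V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Dokl. Akad. Nauk SSSR*, 1978.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- T. Wegel, F. Di Gennaro, G. So, F. Yang. Hedging on the frontier: learning new tasks with few samples. arXiv:2605.30997, 2026.
- Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. *NeurIPS*, 2021.
- T. Zhang, B. Lee, I. Ziemann, G. Pappas, N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227, 2024.

## A Missing Details in Section 5

Theorem 1 uses Theorem 2, which uses Theorem 3. Theorem 4 is independent of the others.

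### A.1 Proof of Theorem 1

**Parameters.** Let $\epsilon'=\epsilon/(64K^2)$. In the first two cases, take $\eta\le1$ from Theorem 2 at separation $\epsilon'$. In the third, take $\eta=1$. Choose $\beta>0$ with $7\beta+53\beta^2\le\eta$, and let $T=K^2/\beta\ge2$.

Let $\Phi_0$ be a $\tau$-net of $\Phi$ of size at most $(3/\tau)^{dr}$. Choose $\tau\le\min\{1,\epsilon'\}$ and a finite $\mathcal G_0\subset\mathcal G$ so that every $(g,\phi)\in\mathcal G\times\Phi$ has a pair $(g_0,\phi_0)\in\mathcal G_0\times\Phi_0$ with
$$\|\phi-\phi_0\|_F\le\tau,\qquad \big\|[g_0(\phi_0^\top x)]-[g(\phi^\top x)]\big\|_{L^2}\le\beta.$$
The choice of $\tau$ and $\mathcal G_0$ need not depend on $d$ or $\mathcal D_s$. Indeed, $\mathbb E|\phi^\top x|^2\le K^2$ and $\mathbb E|(\phi-\phi_0)^\top x|^2\le K^2\tau^2$, the clipped values are bounded, and $\mathcal G$ is equicontinuous and totally bounded on every ball.

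Similarly, by the Arzelà–Ascoli theorem and Markov's inequality, there is a finite $\mathcal H_0\subset\mathcal H$ with the following property. Each $h\in\mathcal H$ has an $h_0\in\mathcal H_0$ with $\mathbb E|h(z)-h_0(z)|\le\epsilon/32$ whenever $\mathbb E|z|^2\le K^2$.

**The list covers all solutions.** Let $\bar f(x)=\mathbb E\big[[y]\mid x\big]$. The fourth moment bound and Jensen's inequality give
$$\|\bar f-f_s\|_{L^2}\le\|y-[y]\|_{L^2}\le K^2/T=\beta,\qquad\|[f_s]-f_s\|_{L^2}\le\beta.$$
The population version of the loss in step 1 is $\ell_0+\|[g(\phi^\top x)]-\bar f\|_{L^2}^2$, where $\ell_0$ does not depend on $(g,\phi)$. By Hoeffding's inequality, with probability at least $1-\zeta/3$, all empirical losses on $\mathcal G_0\times\Phi_0$ are within $\beta^2$ of their means. We work on this event.

If $\phi\in\mathcal S_\beta$, its net approximation satisfies $\|[g_0(\phi_0^\top x)]-\bar f\|_{L^2}\le4\beta$. Thus $\hat\ell(\phi_0)\le\ell_0+17\beta^2$, while $\min\hat\ell\ge\ell_0-\beta^2$. So $\phi_0$ is kept, and $\phi$ is within $2\epsilon'$ of $\Lambda$.

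**The list is short.** Since $\mathcal S_\beta\ne\emptyset$, we have $\min\hat\ell\le\ell_0+17\beta^2$. Every kept $\phi$ therefore has a head $g$ with population loss at most $\ell_0+36\beta^2$, which gives $\|[g(\phi^\top x)]-f_s\|_{L^2}\le7\beta$.

If $|g(\phi^\top x)|>T$, then either $|f_s(x)|\ge T/2$ or $|[g(\phi^\top x)]-f_s(x)|\ge1$. This has probability at most $4\beta^2+49\beta^2$. Hence (2) holds with $f=f_s$. Theorem 2, or the bound $|\Lambda|\le|\Phi_0|$ in the third case, gives $\log|\Lambda|=O(D)$.

**Selection.** Fix $\phi^*\in\mathcal S_\beta$ and $h^*\in\mathcal H$ with target risk at most $\mathrm{OPT}_\beta+\epsilon/4$. Let $\phi\in\Lambda$ be within $2\epsilon'$ of $\phi^*$. The squared loss is $4$-Lipschitz on $[-1,1]$, so some $h_0\in\mathcal H_0$ has
$$L_t\big(h_0(\phi^\top\cdot)\big)\le\mathrm{OPT}_\beta+\epsilon/4+8K^2\epsilon'+\epsilon/8=\mathrm{OPT}_\beta+\epsilon/2.$$
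Apply Hoeffding's inequality, with accuracy $\epsilon/8$ and failure probability $\zeta/3$, to the $|\mathcal H_0|$ heads on this $\phi$ in step 3. Apply it again to the $|\Lambda|$ predictors in step 4. Each step loses at most $\epsilon/4$, which proves the upper bounds.

**Lower bounds.** Write $\mathbb R^d=\mathbb R\oplus\mathbb R^{d'}\oplus\mathbb R^r$, where $d'=d-r-1$.

- In the second case, choose $g\in\mathcal G$, $p$ and $u\ne0$ with $g(p+u)=g(p-u)$. Let $\mathcal A$ be the standard basis of $\mathbb R^{d'}$.
- In the third case, choose $g$ constant on the line $p+\mathbb Ru$. Let $\mathcal A$ be a set of $e^{\Omega(d')}$ unit vectors with pairwise inner products at most $1/2$.

Put $R=(|p|^2+|u|^2+r)^{1/2}$. For $a\in\mathcal A$, define $\phi_a\in\Phi$ by
$$\phi_a^\top(t,v,z)=(tp+\langle a,v\rangle u+z)/R.$$
The source is an equal mixture of two components. In the first, $x=R(1,v,0)$ with $v$ uniform on $\{\pm1\}^{d'}$, and $y=g(p+u)$. In the second, $x=R(0,0,z)$ with $z$ uniform on $[-1,1]^r$, and $y=g(z)$. Then $y=g(\phi_a^\top x)$ for every $a\in\mathcal A$.

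The target indexed by $a$ has $x=R(1,v,0)$ with $v\sim N(0,I)$. Its labels lie in $\{\pm1\}$ and have conditional mean $f_a(x)=\sin(|u|\langle a,v\rangle)$. This equals $h(\phi_a^\top x)$ for the $1$-Lipschitz head $h(z)=\sin(\langle z-p,u\rangle/|u|)$. All conditions of Section 2 hold once $K$ exceeds a constant $K_0$ depending only on $g,p,u,r$. Moreover, $L_t(f)-\mathrm{OPT}_0=\|f-f_a\|_{L^2}^2$.

A direct computation gives $\mathbb E f_af_{a'}=e^{-|u|^2}\sinh(|u|^2\langle a,a'\rangle)$. So distinct functions $f_a$ are at $L^2$ distance at least some $\Delta>0$ that depends only on $|u|$. Take $\epsilon_0=\Delta^2/5$. Then no predictor succeeds for two values of $a$.

Let $a$ be uniform on $\mathcal A$. The source, the target inputs and the learner's randomness are independent of $a$. Given these, the learner has at most $2^n$ possible outputs, one for each label vector. Its success probability is therefore at most $2^n/|\mathcal A|$, and $n^*(d)\ge\log_2(2|\mathcal A|/3)$. ∎

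### A.2 Proof of Theorem 2

**Parts (b) and (c).** Suppose the claim fails. Then for each $k$ there is an instance with $\eta=1/k$, in some dimension $d=d_k$, whose separated set has more than $d^k$ elements.

The space $\mathcal G$ is compact and metrizable, so it can be partitioned into at most $k$ cells whose largest diameter tends to zero with $k$. Keep only the features whose heads lie in the most popular cell. Along a subsequence, these heads converge to a single $g\in\mathcal G$, uniformly over the retained features.

Choose $j_k\to\infty$ so slowly that the constant of Theorem 3 satisfies $C(j_k,1/j_k)\le k/(2r)$ for large $k$. Apply that theorem in $\mathbb R^{d\times r}$ with these parameters. Since $dr\le d^r$, the resulting subfamily has at least $d^{k/2}/k$ elements, which is at least $2$ for large $k$.

Let $\phi,\phi'$ be independent and uniform on the subfamily, independent of $x$, and let $\bar\phi=\mathbb E\phi$. By separation,
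$$\mathbb E\|\phi-\bar\phi\|_F^2=\tfrac12\mathbb E\|\phi-\phi'\|_F^2\ge\epsilon^2/4.\tag3$$
Define
$$m_k=\bar\phi^\top x,\quad U_k=(\phi-\bar\phi)^\top x,\quad U_k'=(\phi'-\bar\phi)^\top x,\quad V_k=\mathbb E[U_kU_k^\top\mid x].$$
These variables have fixed dimension, and each of their moments is bounded uniformly in $k$. Along a further subsequence they converge jointly in law to some $(m,U,U',V)$.

For fixed $\xi\in\mathbb R^r\setminus\{0\}$, the random matrix $x\xi^\top$ is $K|\xi|$-subgaussian. Theorem 3 therefore gives
$$\mathbb E\Big|\mathbb E[e^{i\langle\xi,U_k\rangle}\mid x]-e^{-\xi^\top V_k\xi/2}\Big|\to0.$$
Given $x$, the vectors $U_k$ and $U_k'$ are i.i.d. Hence, for every bounded continuous $F$ and all $\xi,\xi'$,
$$\mathbb E\,F(m,V)\,e^{i\langle\xi,U\rangle+i\langle\xi',U'\rangle}=\mathbb E\,F(m,V)\,e^{-(\xi^\top V\xi+\xi'^\top V\xi')/2}.$$
So, given $(m,V)$, the vectors $U$ and $U'$ are independent with law $N(0,V)$.

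By (2), $\mathbb E\min\{1,|g_\phi(\phi^\top x)-g_{\phi'}(\phi'^\top x)|\}\le2/k$. Tightness and locally uniform convergence let us replace both heads by $g$ at a cost that tends to zero. In the limit, $g(m+U)=g(m+U')$ almost surely. The support of $N(0,V)$ is the range of $V$, and $g$ is continuous. Therefore
$$g\text{ is constant on }m+\operatorname{range}(V)\quad\text{almost surely.}\tag4$$

By (1), (3) and uniform integrability, $\mathbb E\operatorname{tr}V=\lim\mathbb E|U_k|^2\ge\epsilon^2/(4K^2)$. So $V\ne0$ with positive probability, and (4) shows that $g$ is constant on a line. This contradiction proves (b).

For (c), pass to a subsequence on which $G_k=\mathbb E(\phi-\bar\phi)^\top(\phi-\bar\phi)$ converges to some $G$. By (3), $G\ne0$. Fix $\xi$ with $\xi^\top G\xi>0$, and let $\Sigma_\xi$ be the covariance of $\phi\xi$. Its trace is $\xi^\top G_k\xi$ and its operator norm is at most $|\xi|^2/j_k$. Hence $\|\Sigma_\xi\|_F/\operatorname{tr}\Sigma_\xi\to0$.

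Since $\xi^\top V_k\xi=x^\top\Sigma_\xi x$ and $x$ is spread, we get $\xi^\top V\xi\ge K^{-2}\xi^\top G\xi$ almost surely. Taking a countable dense set of $\xi$ gives $V\succeq K^{-2}G$ almost surely. Thus a fixed unit vector $u\in\operatorname{range}(G)$ lies in $\operatorname{range}(V)$ almost surely. By (4), $g(m+U+tu)=g(m+U)$ for all $t$. But sensitivity, averaged over $\phi$ and passed to the limit as above, gives
$$\mathbb E\min\{1,|g(m+U+tu)-g(m+U)|\}\ge\kappa.$$
This contradiction proves (c).

**Part (a).** If the claim fails, there are instances with $\eta=1/k$ and $|S|>k$. Two distinct features $\phi,\phi'$ then have heads in the same cell. As above, a subsequential limit $(Z,Z')$ of $(\phi^\top x,\phi'^\top x)$ satisfies $g(Z)=g(Z')$ almost surely for some $g\in\mathcal G$. It also satisfies $\mathbb E|Z-Z'|^2\ge\epsilon^2/K^2$. This contradicts injectivity. ∎

### A.3 Proof of Theorem 3

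For $0<\delta<1$, call a random vector $w\in\mathbb R^d$ **$\delta$-regular** if $\mathbb Ew=0$, $|w|\le1$, and

- **(R1)** $\mathbb E\,|w^\top Bw-\mathbb E\,w^\top Bw|\le\delta$ for every symmetric $B$ with $\|B\|_{\rm op}\le1$;
- **(R2)** $\Pr[|\langle w,v\rangle|>\delta]\le\delta/d$ for every $v$ with $|v|\le1$.

**Lemma 1.** *Every finite nonempty subset $S$ of the unit ball has a subset $S'$ with $|S'|\ge d^{-C(\delta)}|S|$ such that $(u-\mathbb Eu)/2$ is $\delta$-regular when $u$ is uniform on $S'$.*

*Proof.* Let $\tau=\delta/8$, and lift each $u$ to the unit vector $\bar u=(u,\sqrt{1-|u|^2})\in\mathbb R^{d+1}$. We maintain a current set, initially $S$, together with a vector $z=0$ and a symmetric matrix $H=0$ of size $d+1$. Put $\sigma=e^H/\operatorname{tr}e^H$. Probabilities refer to the uniform law on the current set. Perform either of the following steps for as long as one is possible.

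1. If a unit vector $v$ has $\Pr[\langle u-z,v\rangle>\tau]>\tau/d$, restrict to this event and replace $z$ by $z+\tau v$.
2. If a symmetric $B$ with $\|B\|_{\rm op}\le1$ has $\Pr[\bar u^\top B\bar u-\operatorname{tr}(\sigma B)>\tau]>\tau$, restrict to this event and replace $H$ by $H+\tau B/2$.

Step 1 lowers $|u-z|^2$ by at least $\tau^2$ for every surviving $u$. So it occurs at most $\tau^{-2}$ times, and survivors always have $|u-z|\le1$.

For step 2, consider the potential $\log\operatorname{tr}e^H-\bar u^\top H\bar u$. It is nonnegative and starts at $\log(d+1)$. For $0\le t\le1$, the Golden–Thompson inequality gives
$$\log\operatorname{tr}e^{H+tB}-\log\operatorname{tr}e^H\le\log\operatorname{tr}(\sigma e^{tB})\le t\operatorname{tr}(\sigma B)+t^2.$$
So step 2 lowers the potential of every survivor by at least $\tau^2/4$, and it occurs at most $4\tau^{-2}\log(d+1)$ times. The final set $S'$ therefore has density at least
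$$(\tau/d)^{1/\tau^2}\,\tau^{4\log(d+1)/\tau^2}\ge d^{-C(\delta)}.$$

Let $m=\mathbb Eu$ on $S'$. As step 1 is impossible, $\Pr[|\langle u-z,v\rangle|>\tau]\le2\tau/d$ and $\mathbb E|\langle u-z,v\rangle|\le2\tau$ whenever $|v|\le1$. Hence $|m-z|\le2\tau$, and
$$\Pr[|\langle u-m,v\rangle|>3\tau]\le2\tau/d,\qquad\mathbb E|\langle u-m,v\rangle|\le4\tau.$$
This gives (R2).

Let $B$ be as in (R1), and pad it with zeros to size $d+1$. As step 2 is impossible for $\pm B$, the variable $u^\top Bu$ is within $5\tau$ of a constant in $L^1$. Therefore
$$(u-m)^\top B(u-m)=u^\top Bu-m^\top Bm-2\langle u-m,Bm\rangle$$
is within $13\tau$ of a constant, and within $26\tau$ of its mean. Dividing by $4$ gives (R1). ∎

**Lemma 2.** *Let $x$ be $K$-subgaussian, and let $Y$ be a random variable with mutual information $I(x;Y)\le\mathcal I$. Let $v(Y)\in\mathbb C^d$ and $M(Y)\in\mathbb C^{d\times d}$.*

*(i) If $\|M\|_{\rm op}\le\rho$ and $\|M\|_1\le\tau$, then $\mathbb E|x^\top Mx|\le cK^2(\tau+\rho(\mathcal I+1))$.*

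*(ii) If $|v|\le\rho$, then $\mathbb E|x^\top v|\le cK\rho\sqrt{\mathcal I+1}$.*

*Proof.* For (i), we may symmetrize $M$, separate its real and imaginary parts, and take matrix absolute values. So assume that $M$ is real and positive semidefinite.

Subgaussianity gives $\mathbb Ee^{\langle b,x\rangle}\le2e^{K^2|b|^2/4}$ for all $b$. For a fixed $M$ with eigenvalues $\mu_j\in[0,\rho]$, it follows that
$$\mathbb E\,e^{x^\top Mx/(2\rho K^2)}=\mathbb E\,e^{\langle M^{1/2}\gamma,x\rangle/(K\sqrt\rho)}\le2\prod_j\Big(1-\frac{\mu_j}{2\rho}\Big)^{-1/2}\le2e^{\operatorname{tr}M/(2\rho)}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, where $P$ is the joint law of $(x,Y)$ and $Q$ is the product of its marginals. This yields
$$\mathbb E\Big[\frac{x^\top M(Y)x}{2\rho K^2}-\frac{\operatorname{tr}M(Y)}{2\rho}\Big]\le\mathcal I+\log2,$$
which proves (i). For (ii), apply (i) to $M=vv^*$ and use Cauchy–Schwarz. ∎

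We will apply Lemma 2 to observations $Y_j=c_jx_j+\sigma_j\gamma_j$, $j\in E$, with deterministic $|c_j|\le1$. Comparing the conditional law of $Y$ with pure noise shows that
$$I(x;Y)\le\sum_{j\in E}\frac{\mathbb Ex_j^2}{2\sigma_j^2}\le\sum_{j\in E}\frac{K^2}{2\sigma_j^2}.\tag5$$

**Notation for the rest of this subsection.** Let $w$ be $\delta$-regular, and let $x$ be $K$-subgaussian and independent of $w$. Choose coordinates in which $\Sigma=\mathbb Eww^\top$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$. Then $\lambda_j\le1/j$ because $\operatorname{tr}\Sigma\le1$, and $\lambda_1\le2\delta$ by (R2).

For an index set $A$, let $P_A$ be the coordinate projection. Write $w_A=P_Aw$ and $\lambda_A=\max_{j\in A}\lambda_j$, with $\lambda_\emptyset=0$. Intervals denote sets of indices in $\{1,\dots,d\}$. For a complex function $a(w)$ with $|a|\le1$, put
$$\Gamma_a=\mathbb E_w[a(w)(ww^\top-\Sigma)]=\mathbb E_w[(a-\mathbb E_wa)\,ww^\top].$$
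Then
$$\|\Gamma_a\|_1\le2\delta,\qquad\|P_A\Gamma_aP_B\|_{\rm op}\le2\sqrt{\lambda_A\lambda_B},\qquad|\mathbb E_w[a\,w_A]|\le\sqrt{\lambda_A}.\tag6$$
The first bound is the dual form of (R1), applied to the real and imaginary parts of $a$. The other two follow from Cauchy–Schwarz.

In Lemmas 3 and 4, limits are taken as $\delta\to0$ and $n\to\infty$. They are uniform in $d$, in the laws of $w$ and $x$, and in all index sets and coefficients. The proofs use an auxiliary parameter $s\ge1$. Constants in $O(\cdot)$ do not depend on $s$, and $o(1)$ tends to zero for each fixed $s$. It thus suffices to prove bounds of the form $O(1/s)+o(1)$.

**Lemma 3.** *Fix $K$ and $L\ge1$. Let $A\subset(n,d]$ and $E\subset[1,Ln]\setminus A$. Let $z_j=c_jx_j$ for $j\in E$, with deterministic $c_j\in[-1,1]$, and let $z_j=0$ otherwise. Then*
$$\mathbb E_x\Big|\mathbb E_w\big[\langle w,x_A\rangle\,e^{i\langle w,z\rangle}\big]\Big|\to0.$$

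*Proof.* For any index set $F$, replacing $z$ by $z+\gamma_F/s$ and averaging the absolute value over $\gamma$ changes the quantity by at most $K/s$. This is because $\mathbb E_\gamma|e^{i\langle w,\gamma_F\rangle/s}-1|\le1/s$ for every $w$, and $\mathbb E|\langle w,x_A\rangle|\le K$. After splitting $A$ at $s^4n$, it suffices to treat two cases.

*Case 1: $A\subset(s^4n,d]$.* Let $Y=z+\gamma_E/s$ and $v(Y)=\mathbb E_w[w_Ae^{i\langle w,Y\rangle}]$. By (5), $I(x;Y)=O(s^2n)$. By (6), $|v|\le(s^4n)^{-1/2}$. Lemma 2(ii) gives $\mathbb E|x^\top v|=O(1/s)$.

*Case 2: $A\subset(n,s^4n]$.* Split $E$ into a far part $F=E\cap[1,n/s^4]$ and a near part $N=E\setminus F$. Then $\lambda_A\le1/n$ and $\lambda_N\le s^4/n$. Put
$$a(w)=e^{i\langle w,z+\gamma_F/s\rangle},\qquad v=\mathbb E_w[a(w)\,w_A].$$
We must bound $\mathbb E|x^\top v|$. Add *large* noise to the near coordinates, and define
$$Y=z+\gamma_F/s+s\gamma_N,\qquad\hat v(Y)=\mathbb E_w\big[w_A\,e^{i\langle w,Y\rangle+s^2|w_N|^2/2}\big].$$
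By (5), $I(x;Y)=O(n/s^2)$.

We claim that $\hat v$ is nevertheless close to $v$. Fix $x$ and $\gamma_F$. Then $\mathbb E_{\gamma_N}\hat v=v$, and with $w'$ an independent copy of $w$,
$$\mathbb E_{\gamma_N}|\hat v-v|^2=\mathbb E_{w,w'}\Big[a(w)\overline{a(w')}\,\langle w_A,w_A'\rangle\big(e^{s^2\langle w_N,w_N'\rangle}-1\big)\Big].$$
Expand the last factor using $|e^{s^2t}-1-s^2t|\le e^{s^2}t^2$ for $|t|\le1$.

Since $A\cap N=\emptyset$ and $\Sigma$ is diagonal, the linear term equals $s^2\|P_A\Gamma_aP_N\|_F^2$. By (6) and the inequality $\|M\|_F^2\le\|M\|_1\|M\|_{\rm op}$, it is at most $4s^4\delta/n$.

For the remainder, apply (R2) to the vector $w'_A$:
$$\mathbb E\big[|\langle w_A,w_A'\rangle|\,\langle w_N,w_N'\rangle^2\big]\le\delta\sum_{j\in N}\lambda_j^2+\frac\delta d\le\frac{(s^4+1)\delta}n.$$
Here we used $d>n$, which holds unless $A$ is empty. Altogether, $\mathbb E|\hat v-v|^2\le C_s\delta/n$ for a constant $C_s$ depending only on $s$.

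Let $\tilde v(Y)$ be the projection of $\hat v(Y)$ onto the ball of radius $n^{-1/2}$. That ball contains $v$ by (6), so $|\tilde v-v|\le|\hat v-v|$. Both $v$ and $\tilde v$ are supported on $A$, and $\mathbb E|x_A|^2\le K^2s^4n$. Lemma 2(ii) and Cauchy–Schwarz now give
$$\mathbb E|x^\top v|\le\mathbb E|x^\top\tilde v(Y)|+\sqrt{K^2s^4n\cdot C_s\delta/n}=O\Big(\sqrt{s^{-2}+n^{-1}}\Big)+o(1).$$
This is $O(1/s)+o(1)$. ∎

**Lemma 4.** *Fix $K$. Let $J\subset(n,d]$ and $a(w)=e^{i\langle w,x_{[1,n]}\rangle}$. Then $\mathbb E_x|x_J^\top\Gamma_ax_J|\to0$.*

*Proof.* Let $J_1=J\cap(n,s^6n]$ and $J_2=J\setminus J_1$. We split the quadratic form into three parts.

*Entries involving $J_2$.* Their sum is $\mathbb E_w[a\,(Q-\mathbb E_wQ)]$, where $Q=\langle w,x_J\rangle^2-\langle w,x_{J_1}\rangle^2$. Let $Y=x_{[1,n]}+\gamma_{[1,n]}/s$ and $a'=e^{i\langle w,Y\rangle}$. Since $\mathbb E|Q|=O(1)$, replacing $a$ by $a'$ costs $O(1/s)$. The sum then becomes $x^\top M(Y)x$, with
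$$M(Y)=P_{J_2}\Gamma_{a'}P_J+P_{J_1}\Gamma_{a'}P_{J_2}.$$
By (6), $\|M\|_1\le4\delta$ and $\|M\|_{\rm op}\le4/(s^3n)$. By (5), $I(x;Y)=O(s^2n)$. Lemma 2(i) gives $\mathbb E|x^\top Mx|=O(\delta+1/s)$.

*Diagonal entries in $J_1$.* The terms with $x_j^2\le s$ contribute at most $s\|\Gamma_a\|_1\le2s\delta$. Since $|(\Gamma_a)_{jj}|\le2\lambda_j$, the others contribute in expectation at most $\sum_j2\lambda_j\mathbb Ex_j^4/s=O(1/s)$.

*Off-diagonal entries in $J_1$.* Let $A$ be a uniformly random subset of $J_1$, and let $B=J_1\setminus A$. As $\Sigma$ is diagonal, these entries sum to
$$4\,\mathbb E_A\mathbb E_w\big[a(w)\langle w,x_A\rangle\langle w,x_B\rangle\big].$$
Replace $t=\langle w,x_B\rangle$ by $-is(e^{it/s}-1)$, which differs from $t$ by at most $t^2/(2s)$. This costs $O(1/s)$. For each $A$, what remains is a combination of two expressions from Lemma 3, with coefficients of modulus $4s$. In both, $L=s^6$, and $z$ is either $x_{[1,n]}+x_B/s$ or $x_{[1,n]}$. They are $o(1)$ uniformly in $A$. ∎

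**Proof of Theorem 3.** Apply Lemma 1 and set $w=(u-m)/2$. The covariance of $u$ has operator norm $4\lambda_1\le8\delta$, and $\langle u-m,x\rangle=\langle w,2x\rangle$. After doubling $K$, it therefore suffices to prove that, uniformly as $\delta\to0$,
$$\mathbb E_x\big|\mathbb E_we^{i\langle w,x\rangle}-e^{-x^\top\Sigma x/2}\big|\to0,\tag7$$
where $\Sigma=\mathbb Eww^\top$ as above.

Fix $\alpha\in(0,1)$ and assume $2\delta\le\alpha$. Partition $[1,d]$ into consecutive intervals $J_l=(n_{l-1},n_l]$ with $n_0=0$. Close each interval as soon as $v_l=\sum_{j\in J_l}\lambda_j$ reaches $\alpha$, or when the indices run out. There are at most $1+1/\alpha$ intervals, and each has $v_l\le2\alpha$. For $l\ge2$ we have $n_{l-1}\ge\alpha/(2\delta)$, which tends to infinity.

Define
$$a_l=e^{i\langle w,x_{[1,n_l]}\rangle},\qquad\chi_l=\mathbb E_wa_l,\qquad U_l=\langle w,x_{J_l}\rangle,\qquad V_l=\mathbb E_wU_l^2=\sum_{j\in J_l}\lambda_jx_j^2.$$
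Expanding $a_l=a_{l-1}e^{iU_l}$ to second order gives
$$\chi_l=\Big(1-\frac{V_l}2\Big)\chi_{l-1}+i\,\mathbb E_w[a_{l-1}U_l]-\frac12x_{J_l}^\top\Gamma_{a_{l-1}}x_{J_l}+O(\mathbb E_w|U_l|^3).$$
For $l=1$, the two middle terms vanish because $a_0=1$. For $l\ge2$, they tend to zero in $L^1$ by Lemmas 3 and 4.

By subgaussianity, and by (R1) with $B=P_{J_l}$,
$$\mathbb E|U_l|^3=O(\mathbb E|w_{J_l}|^3)=O(v_l^{3/2}+\delta),\qquad\mathbb EV_l^2=O(v_l^2).$$
Since $|e^{-V/2}-1+V/2|\le V^2$ for $V\ge0$, we obtain
$$\mathbb E_x\big|\chi_l-e^{-V_l/2}\chi_{l-1}\big|\le O(v_l^{3/2})+o(1).$$
Now telescope, using $e^{-V_l/2}\le1$, $\sum_lV_l=x^\top\Sigma x$ and $\sum_lv_l\le1$. The left side of (7) is at most $O(\sqrt\alpha)+o(1)$, where the implied constant depends only on $K$. Letting $\delta\to0$ and then $\alpha\to0$ proves (7). ∎

### A.4 Proof of Theorem 4

We use three classical results.

- **K-convexity** [Pisier, 1989, Chapter 2]. For every norm on $\mathbb R^d$ and every square-integrable $F:\mathbb R^d\to\mathbb R^d$, the matrix $A=\mathbb E[F(\gamma)\gamma^\top]$ satisfies $(\mathbb E\|A\gamma\|^2)^{1/2}\le c\log d\,(\mathbb E\|F(\gamma)\|^2)^{1/2}$.
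- **Subgaussian comparison** [Talagrand, 2014, Chapter 2]. For every seminorm and every symmetric $K$-subgaussian $z$, we have $(\mathbb E\|z\|^2)^{1/2}\le cK\,\mathbb E\|\gamma\|$. This is the generic chaining tail bound combined with the majorizing measure theorem. Symmetry can be dropped by multiplying $z$ by an independent sign.
- **Sudakov minoration** [Talagrand, 2014, Chapter 2]. Every $\epsilon$-separated set $S$ satisfies $\epsilon\sqrt{\log|S|}\le c\,\mathbb E\sup_{w\in S}\langle w,\gamma\rangle$.

The set $W$ is symmetric, and it is bounded by (1). For $t>0$, define the norm
$$\|v\|=\sup_{w\in W}\langle w,v\rangle+t|v|,$$
and let $\|\cdot\|_*$ be its dual. Taking a countable dense subset of $W$ shows that $\|x\|\le\sqrt{f(x)}+t|x|$ almost surely.

Let $F$ be the gradient of $\|\cdot\|$, which exists almost everywhere. Then $\|F(\gamma)\|_*=1$ and $\langle F(\gamma),\gamma\rangle=\|\gamma\|$. So $A=\mathbb E[F(\gamma)\gamma^\top]$ has $\operatorname{tr}A=\mathbb E\|\gamma\|$. K-convexity for the dual norm gives $\mathbb E\|A\gamma\|_*\le c\log d$.

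Let $\Omega=\mathbb E\,xx^\top$. By (1), the vector $\Omega^{-1}x$ is $K^3$-subgaussian. Applying the comparison theorem to the seminorm $\|A\cdot\|_*$, we get
$$\mathbb E\|\gamma\|=\operatorname{tr}A=\mathbb E\langle x,A\Omega^{-1}x\rangle\le(\mathbb E\|x\|^2)^{1/2}\,(\mathbb E\|A\Omega^{-1}x\|_*^2)^{1/2}\le cK^3\log d\,(\mathbb E\|x\|^2)^{1/2}.$$
Letting $t\to0$ proves the first claim. Sudakov minoration gives the second. ∎
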